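# Distributed Subspace Pursuit with Optimal Representation Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace pursuit builds a shared representation for multi-task learning one feature at a time, by adding the leading singular vector of the task gradients. We ask whether this is the right feature to add, and show that it is not. For smooth losses and bounded data, its worst-case error against a rank-$r$ predictor after $t$ features is $\Theta(r/t)$, a factor $r$ worse than random features. We give a deterministic rule that uses the same messages and attains $O(r/t^2)$, and we prove matching lower bounds. The new method also attains the sample complexity of centralized nuclear norm minimization, up to logarithmic factors.

## 1 Introduction

A shared representation lets many related tasks use one small set of features. In the linear case, the predictors of $m$ tasks are the columns of a matrix $W$, whose rank is the number of shared features. We call this number the *width*. It determines how many feature vectors each machine stores and how many coefficients it fits.

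Wang, Kolar and Srebro (2016) proposed learning the representation greedily, with one task on each machine. In their Distributed Gradient Subspace Pursuit (`DGSP`), the machines send their gradients to a master, which broadcasts the leading singular vector of the gradient matrix. Every machine then refits on all features received so far. They show that $O(mHA^2/\varepsilon)$ features suffice for error $\varepsilon$, where $H$ is the smoothness of the loss and $A$ bounds the reference predictors. They give no sample complexity for `DGSP` and no analysis of its Newton variant, `DNSP`.

Here we ask: *is the leading singular vector the right feature to add?* It is the standard choice in greedy low-rank optimization, and its $1/t$ rate is optimal for general smooth objectives on a nuclear norm ball (Jaggi, 2013).

The multi-task objective has more structure. When the data lie in the unit ball, the curvatures that one task meets along orthonormal features sum to at most $H$. Most features are therefore nearly flat for that task, and even a small gradient along them gives a large decrease. The leading singular vector can waste this opportunity by helping only a few tasks in each round. We show that a feature balanced across the tasks reduces the required width to its square root.

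| Approach | Width for error $\varepsilon$ | Width with ridge penalty $\mu=H/\kappa$ |
|---|---|---|
| `Random` | $HA^2/\varepsilon$ | – |
| `DGSP` | $rHA^2/\varepsilon$ (tight) | at least $r\kappa$ |
| Thresholding (Liu and Barber, 2020) | – | $r\kappa$ |
| `DBSP` (this paper) | $\sqrt{rHA^2/\varepsilon}$ | $r\log^2m+\sqrt{r\kappa}\log m$ (with restarts) |
| Any deterministic gradient pursuit | at least $\sqrt{rHA^2/\varepsilon}$ | at least $\sqrt{r\kappa}$ |

*Table 1: Worst-case width needed to compete with rank $r$, up to constants, for small $\varepsilon$ and large $\kappa$.*

**Contribution.**

- We show that `DGSP` and `DNSP` can have error $\Omega(rHA^2/t)$ after $t$ rounds, even for least squares.
- We propose Distributed Balanced Subspace Pursuit (`DBSP`), which has error $O(rHA^2/t^2)$ for every $t$ and needs no tuning. A regularized version attains the centralized sample complexity, up to logarithms. Under a ridge penalty, a restarted version competes with the best rank-$r$ predictor at a width independent of $\varepsilon$.
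- We prove that the new rate is optimal among deterministic gradient pursuits. Over the full class of objectives that we treat, it is also optimal up to logarithms among randomized algorithms making polynomially many queries.

**Greedy, Thresholding and Randomized Low-Rank Methods.** The analysis of Shalev-Shwartz, Gonen and Shamir (2011) gives width $O(rHA^2/\varepsilon)$ in our setting. For condition number $\kappa$, Axiotis and Sviridenko (2021, 2022) obtain ranks $O(r\kappa\log(1/\varepsilon))$ and $O(r(\kappa+\log(1/\varepsilon)))$, and Liu and Barber (2020) obtain $O(r\kappa)$. For the sparse analogue, linear dependence on $\kappa$ is necessary in polynomial time under a small-set expansion hypothesis (Lin, Mirrokni and Woodruff, 2026).

These results use the largest curvature of the objective. We use the trace of the curvature of each task, which bounded data controls by the same constant $H$. The tasks need not share any covariance structure, and the joint Hessian may have $m$ eigenvalues of the largest permitted size.

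Siegel and Xu (2022) show that the usual orthogonal greedy algorithm is faster on dictionaries of small entropy. In our problem the usual rule does not speed up and has to be changed.

Without a ridge penalty, there is also a two-stage route to a $1/t^2$ bound. One solves the nuclear norm problem, keeps the leading singular directions, and randomly projects the rest, as in the deflation device of Meyer et al. (2021). That route is randomized, requires the norm bound and the convex solution first, and inflates the projected part by a factor of about $\sqrt{p/t}$. Our features are deterministic and nested, and the guarantee survives a ridge penalty.

## 2 Setting and Baselines

Machine $j$ holds a function $f_j:\mathbb R^p\to\mathbb R$. Write $\operatorname{avg}_j$ for $\frac1m\sum_{j=1}^m$, and let
$$F(W)=\operatorname{avg}_j f_j(w_j),\qquad W=[w_1,\dots,w_m].$$
For $s\in\mathbb R^m$, let $\operatorname{rms}(s)=(\operatorname{avg}_js_j^2)^{1/2}$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm. The projectors onto a subspace $E$ and its complement are $P_E$ and $P_E^\perp$. The letters $c,C$ denote positive universal constants.

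**Assumption 2.1.** Each $f_j$ is differentiable. There are $\mu\ge0$ and matrices $M_j\succeq0$ with $\operatorname{tr}M_j\le H$ such that, for all $w,z$,
$$\tfrac\mu2\|z\|^2\le f_j(w+z)-f_j(w)-\langle\nabla f_j(w),z\rangle\le\tfrac12z^T(M_j+\mu I)z .$$

The main example is
$$f_j(w)=\frac1n\sum_{i=1}^n\ell(w^Tx_{ji},y_{ji})+\frac\mu2\|w\|^2,\tag{2.1}$$
with $\ell$ convex and $H$-smooth and $\|x_{ji}\|\le1$. Here $M_j=\frac Hn\sum_ix_{ji}x_{ji}^T$. By *least squares* we mean (2.1) with $\ell(a,y)=\frac H2(a-y)^2$.

We compete with a reference predictor $W^*$, which need not minimize $F$.

**Assumption 2.2.** $\operatorname{rank}(W^*)\le r$ and $\max_j\|w_j^*\|\le A$.

The first baseline, `Random`, fits every task on $t$ common Gaussian features. It needs only a shared seed. Its guarantee is a standard random projection bound (compare Arriaga and Vempala, 2006).

**Proposition 2.3.** *Under Assumptions 2.1 and 2.2 with $\mu=0$, `Random` has expected error at most $HA^2/t$.*

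The second baseline is `DGSP`. For $\mu=0$, the usual greedy analysis bounds its error by $O(rHA^2/t)$. This bound cannot be improved.

**Proposition 2.4.** *For all $t\ge r\ge1$ and $\mu\ge0$, there is a least squares problem satisfying Assumption 2.2 on which `DGSP`, after $t$ features, has*
$$F(W^{(t)})-F(W^*)\ge\frac{rHA^2}{64t}-\frac{\mu A^2}2 .$$
*For $\mu=0$ the same holds for `DNSP`, which uses the Newton directions $(\nabla^2f_j)^{+}\nabla f_j$ in place of gradients.*

Both propositions are proved in Appendix A.

## 3 Balanced Representation Learning

### 3.1 Distributed Balanced Subspace Pursuit

Given gradients $g_j$, `DGSP` maximizes $\operatorname{avg}_j\langle g_j,u\rangle^2$ over unit vectors. We instead aim to maximize
$$\operatorname{avg}_j\big(b_j+|\langle g_j,u\rangle|\big)^2,$$
where the offsets $b_j$ record the recent history. The cross term rewards a feature that helps many tasks a little. We relax $uu^T$ to a positive semidefinite matrix and then round, in the spirit of semidefinite methods for $\ell_1$ principal components (McCoy and Tropp, 2011).

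> **Algorithm 1: `DBSP`.** The optional inputs are a penalty $\lambda\ge0$ and a subspace $E$, with defaults $\lambda=0$ and $E=\{0\}$.
>
> For $\tau=1,\dots,t$:
>
> **Workers:**
> 1. Minimize $f_j(w)+\frac\lambda2\|v\|^2$ over $w=z+\sum_{i<\tau}v_iu_i$, with $z\in E$ and $v\in\mathbb R^{\tau-1}$.
> 2. Send the gradient $g_j$ of $f_j$ at the minimizer.
>
> **Master:**
>
> 3. If $\tau\in\{1,2,4,8,\dots\}$, reset $s=0\in\mathbb R^m$. Put $b_j=s_j+\operatorname{rms}(s)$.
> 4. Maximize $\operatorname{avg}_j\big(b_j+\sqrt{g_j^TXg_j}\big)^2$ over $X\succeq0$ with $\operatorname{tr}X=1$.
> 5. Put $d_j=\sqrt{g_j^TXg_j}$ and update $s_j\leftarrow s_j+d_j$.
> 6. Broadcast a unit vector $u_\tau$ with
> $$\operatorname{avg}_j(b_j+d_j)|\langle g_j,u_\tau\rangle|\ge\tfrac12\operatorname{avg}_j(b_j+d_j)d_j.\tag{3.1}$$
>
> Finally, the workers refit with all $t$ features, giving $W^{(t)}$.

Step 4 is a convex program, because $(b+\sqrt y)^2$ is concave in $y$ for $b\ge0$. We treat it and the refits as exact steps. We assume the refits have minimizers. This is automatic for least squares, for $\mu>0$, and for $\lambda>0$ with $E=\{0\}$.

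For step 6, take an eigendecomposition $X=\sum_i\sigma_iq_iq_i^T$. Let $u=\sum_i\xi_i\sqrt{\sigma_i}q_i$, with four-wise independent uniform signs $\xi_i$. Then $\|u\|=1$, $\mathbb E\langle g_j,u\rangle^2=d_j^2$ and $\mathbb E\langle g_j,u\rangle^4\le3d_j^4$. Hölder's inequality gives $\mathbb E|\langle g_j,u\rangle|\ge d_j/\sqrt3$. Searching a sample space of polynomial size therefore finds a vector satisfying (3.1). This is the fourth moment method of Berger (1997).

Let $\Phi_t$ be the average of the workers' optimal refit values with $t$ features, so that $F(W^{(t)})\le\Phi_t$. The following is our main result.

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and let $C_0=2^{19}$. For every $t\ge1$ and every matrix $W$,*
$$\Phi_t\le F(W)+C_0\,\frac{H+(\mu+\lambda)t}{t^2}\,R^2,\qquad R^2=\ln(em)\,\frac{\|P_E^\perp W\|_*^2}{m}.$$
*If $W$ satisfies Assumption 2.2, the bound also holds with $R^2=rA^2$. In particular, for $\mu=\lambda=0$,*
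$$F(W^{(t)})-F(W^*)\le C_0\,\frac{rHA^2}{t^2}.$$

The proof is in Appendix B. It allows $H$ to be replaced by the largest, over $j$, of the sum of the top $t$ eigenvalues of $M_j$. Under Assumption 2.2 the guarantee is therefore never worse, up to a constant, than the usual bound $r(\max_j\|M_j\|)A^2/t$.

### 3.2 Sample Complexity

Now let machine $j$ hold $n$ i.i.d. samples from its own distribution, independently of the other machines. Let $\mathcal L$ be the average population risk, and let $F=\mathcal L_n$ be given by (2.1) with $\mu=0$. A penalty on the coefficients controls the nuclear norm of the output.

**Theorem 3.2.** *Suppose $\ell$ is convex, $1$-Lipschitz and $H$-smooth, $\|x_{ji}\|\le1$, and $\|\operatorname{avg}_j\mathbb Ex_{j1}x_{j1}^T\|\le1/\tilde p$. Let $W^*$ satisfy Assumption 2.2. Run `DBSP` with*
$$t=\Big\lceil\sqrt{4C_0rHA^2/\varepsilon}\Big\rceil,\qquad\lambda=\frac{\varepsilon t}{4C_0rA^2}.$$
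*Then $\mathbb E\mathcal L(W^{(t)})\le\mathcal L(W^*)+\varepsilon$, provided that*
$$n\ge C\ln^2(p+m)\,\frac{A^2}{\varepsilon^2}\Big(\frac rm+\frac r{\tilde p}\Big).$$

The proof is in Appendix D. Up to logarithms, this is the centralized sample size of Maurer and Pontil (2013). Proximal methods also reach it, possibly in fewer rounds, but their guarantees do not bound the width.

A nonsmooth convex $1$-Lipschitz loss is within $\varepsilon/2$ of its Moreau envelope with $H=1/\varepsilon$. For such losses the theorem gives width $O(1+\sqrt r A/\varepsilon)$, compared with $A^2/\varepsilon^2$ for `Random`.

### 3.3 Ridge Regularization and Restarts

Wang et al. add a ridge penalty in their experiments on real data. In that case the width need not grow as $\varepsilon\to0$. We restart as in the thick-restart Lanczos method (Wu and Simon, 2000).

Start from $W=0$. In each *cycle*, let $E$ be the span of the top $r$ left singular vectors of $W$. Run `DBSP` for $T$ rounds with this $E$ and $\lambda=\mu+H/T$, and replace $W$ by the output. A restart costs one vector from each worker and $r$ broadcast vectors.

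**Theorem 3.3.** *Suppose Assumption 2.1 holds with $\mu>0$. Let $\kappa=H/\mu$ and $F_r=\min_{\operatorname{rank}W\le r}F(W)$. If*
$$T\ge C\big(r\ln^2(em)+\sqrt{r\kappa}\,\ln(em)\big),$$
*then after $k$ cycles $\operatorname{rank}W\le r+T$ and $F(W)-F_r\le2^{-k}(F(0)-F_r)$.*

The proof is in Appendix E.

## 4 Lower Bounds

The factor $1/t^2$ in the nuclear norm bound of Theorem 3.1 cannot be improved by any method. To see this, take $p=m=2t$, $f_j(w)=\frac H{2p}\|w-Ae_j\|^2$ and $W=AI$. Every matrix of rank $t$ has error at least $HA^2/(4p)=H\|W\|_*^2/(16mt^2)$.

When $r\le t$, the reference predictor is itself narrow enough, so a lower bound must restrict the algorithm. Call a method a *deterministic gradient pursuit* if its workers act as in Algorithm 1 with $E=\{0\}$, and each feature is a deterministic function of the gradients received so far. The master's computation is unrestricted.

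**Theorem 4.1.** *For all $t\ge r\ge1$, $\mu\ge0$ and every deterministic gradient pursuit, there is a least squares problem satisfying Assumption 2.2 with*
$$F(W^{(t)})-F(W^*)\ge\frac{rHA^2}{48t^2}-\frac{\mu A^2}2 .$$

Randomization and additional rounds help little on the full class of Assumption 2.1. Let a *query* consist of a task $j$ and a proper closed convex function $\psi$ such that $\psi+\frac\mu2\|\cdot\|^2$ is strongly convex. The answer is the minimizer of $f_j+\psi$, together with the value and gradient of $f_j$ there. This covers gradient evaluations, ADMM updates and regularized refits. We require each output column to be a point returned for its task, which costs at most $m$ further queries.

**Theorem 4.2.** *Let $t\ge r\ge1$, $Q\ge1$, $k=\lceil8\ln(10Q)/r\rceil$ and $p=m=8kt$. Consider a randomized algorithm that makes at most $Q$ queries and outputs $W$ of rank at most $t$. There is a problem satisfying Assumptions 2.1 and 2.2 on which, with probability at least $3/4$,*
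$$F(W)-F(W^*)\ge c\,\frac{rHA^2}{k^2t^2}-\frac{\mu A^2}2 .$$

The proofs are in Appendices F and G. With a ridge penalty, the two bounds stay positive up to widths of order $\sqrt{r\kappa}$ and $\sqrt{r\kappa}/k$, respectively.

## 5 Conclusion

Changing only the master's choice of feature improves subspace pursuit from $\Theta(r/t)$ to the optimal $\Theta(r/t^2)$. The price is a convex program in place of a singular vector computation. We have not optimized the constants or tested the method experimentally.

Two questions remain open. One is whether the factors of $\log m$ are needed. The other is whether a polynomial-time algorithm with full access to the data can do better for least squares, since the functions in Theorem 4.2 are not quadratic.

# Appendix

## A Proofs of Propositions 2.3 and 2.4

**Proposition 2.3.** Let $\Omega\in\mathbb R^{p\times t}$ be standard Gaussian. The vector $\hat w_j=\Omega\Omega^Tw_j^*/t$ lies in its range and has mean $w_j^*$. Its covariance is $(\|w_j^*\|^2I+w_j^*w_j^{*T})/t\preceq(2A^2/t)I$. Assumption 2.1 gives $\mathbb Ef_j(\hat w_j)\le f_j(w_j^*)+HA^2/t$, and fitting can only lower this value. ∎

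**Proposition 2.4.** Put $q=2t$ and $\eta^2=r/(4q)$. Take orthonormal vectors $e_1,\dots,e_q,e'_1,\dots,e'_r$ and distinct numbers $\alpha_i\in[0.9,1]$. Tasks are indexed by $(i,k,\pm)$. Each has the single sample
$$x=(\pm\alpha_ie_i+\eta e_k')/\sqrt2,\qquad y=\eta A/\sqrt2 .$$
The predictor $Ae'_k$ fits this sample exactly, so $F(W^*)=\mu A^2/2$.

Suppose the current features span $\{e_i:i\in I\}$, with $|I|<t$. A task with $i\notin I$ predicts zero and has gradient $-Hyx$. A task with $i\in I$ has residual in $[0,y]$ and gradient orthogonal to the features. That gradient is therefore a multiple of $e'_k$, of length at most $Hy\eta/\sqrt2$.

The two signs cancel the cross terms, so $\operatorname{avg}_jg_jg_j^T$ is diagonal. In units of $H^2y^2/2$, its entry at $e_i$ is $\alpha_i^2/q\ge0.81/q$ for $i\notin I$ and zero for $i\in I$. Its entry at $e'_k$ is at most $\eta^2/r=0.25/q$. Hence `DGSP` adds another $e_i$. After $t$ rounds, half of the tasks still predict zero, and
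$$F(W^{(t)})\ge Hy^2/4=rHA^2/(64t).$$

For `DNSP` with $\mu=0$, the direction is $-yx/\|x\|^2$ if $i\notin I$ and zero otherwise. The weights $\|x\|^{-4}$ differ by a factor of at most $0.81^{-2}$, and $0.81^3>0.25$. Also, the numbers $\alpha_i/(\alpha_i^2+\eta^2)$ are distinct, since $\alpha_i>\eta$. The same induction applies. ∎

## B Proof of Theorem 3.1

Let $\varepsilon_\tau=\Phi_\tau-F(W)$. This sequence is nonincreasing, so we may assume $\varepsilon_t>0$. Let $Y=P_E^\perp W$, with columns $y_j$.

**Step 1: the gradients certify the error.** At a refit we have $g_j\perp E$ and $\langle g_j,u_i\rangle=-\lambda v_i$. The inner product of $g_j$ with the current predictor is thus $-\lambda\|v\|^2$. By convexity, in round $\tau$,
$$\varepsilon_{\tau-1}\le\gamma_\tau:=\operatorname{avg}_j|\langle g_{j\tau},y_j\rangle|.\tag{B.1}$$
In particular $Y\ne0$, and in no round do all gradients vanish.

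We choose $D\succeq0$ of trace one and numbers $a_j\ge0$ such that
$$|\langle g,y_j\rangle|\le a_j\sqrt{g^TDg}\quad\text{for all }g.\tag{B.2}$$
There is one choice for each value of $R$.

- (i) Under Assumption 2.2, let $D$ be the projector onto the range of $Y$ divided by its rank, and let $a_j=\sqrt rA$.
- (ii) In general, let $D=(YY^T)^{1/2}/\|Y\|_*$ and $a_j^2=y_j^TD^+y_j$, as in Argyriou et al. (2008). Then $\operatorname{avg}_ja_j^2=\|Y\|_*^2/m$.

Fix an *epoch*, meaning the rounds $T,\dots,2T-1\le t$ with $T$ a power of two. In Steps 2–4 we renumber these rounds $1,\dots,T$. Put $S_{j0}=N_0=0$ and
$$S_{j\tau}=\sum_{i\le\tau}d_{ji},\qquad N_\tau=\operatorname{rms}(S_{\cdot\tau}),\qquad\omega_{j\tau}=b_{j\tau}+d_{j\tau}=S_{j\tau}+N_{\tau-1},$$
$$V_\tau=\operatorname{avg}_j\omega_{j\tau}d_{j\tau},\qquad Z_j=\sum_{\tau\le T}|\langle g_{j\tau},u_\tau\rangle| .$$
Let $\Delta$ be the decrease of $\Phi$ during the epoch.

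**Step 2: each task has a curvature budget.** Let $\delta_{j\tau}$ be the decrease of worker $j$'s refit value when $u_\tau$ is added. Apply Lemma C.1 to $M_j+\mu I$ and the features of the epoch. It gives numbers $h_{j\tau}$ with $\sum_\tau h_{j\tau}\le H+(\mu+2\lambda)T$.

Move the worker's coefficients by $\eta$ times the vector that attains $h_{j\tau}$. The partial derivatives in the old coefficients vanish, so the refit objective changes by at most $\eta\langle g_{j\tau},u_\tau\rangle+\eta^2h_{j\tau}/2$. Optimizing over $\eta$ gives $\langle g_{j\tau},u_\tau\rangle^2\le2h_{j\tau}\delta_{j\tau}$. By Cauchy–Schwarz over $\tau$ and averaging over $j$,
$$\operatorname{rms}(Z)^2\le2\big(H+(\mu+2\lambda)T\big)\Delta.\tag{B.3}$$

**Step 3: rounding loses a constant.** We have $\omega_{j\tau}d_{j\tau}\ge\frac12(S_{j\tau}^2-S_{j,\tau-1}^2)$ and $\omega_{j\tau}\le S_{jT}+N_T$. With (3.1), these give
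$$\tfrac12N_T^2\le\sum_\tau V_\tau\le2\operatorname{avg}_j(S_{jT}+N_T)Z_j\le4N_T\operatorname{rms}(Z).$$
Therefore
$$N_T\le8\operatorname{rms}(Z).\tag{B.4}$$

**Step 4: the certificates add up linearly.** Put $\theta_{j1}=1$, and $\theta_{j\tau}=d_{j\tau}/\omega_{j\tau}\le1$ for $\tau\ge2$. We claim that
$$\operatorname{avg}_j\frac{g_{j\tau}^TDg_{j\tau}}{\theta_{j\tau}}\le V_\tau,\tag{B.5}$$
where terms with $g_{j\tau}=0$ count as zero.

For $\tau=1$ the master maximizes $\operatorname{avg}_jg_j^TXg_j$. Thus (B.5) holds, and $N_1>0$.

For $\tau\ge2$ every $b_j$ is positive, and this forces $d_j>0$ whenever $g_j\ne0$. Otherwise, replacing $X$ by $(1-\eta)X+\eta I/p$ would gain order $\sqrt\eta$ in term $j$ and lose only $O(\eta)$ in the other terms. The master's objective is therefore differentiable at $X$, with gradient $\operatorname{avg}_jg_jg_j^T/\theta_{j\tau}$. The inner product of this gradient with $X$ is $V_\tau$. First-order optimality against $D$ is exactly (B.5).

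By (B.2), (B.5) and Cauchy–Schwarz,
$$\gamma_\tau^2\le V_\tau\cdot\operatorname{avg}_ja_j^2\theta_{j\tau}.\tag{B.6}$$

For $\nu=N_T,N_T/2,N_T/4,\dots$, let $I_\nu$ be the interval of rounds with $\nu/2<N_\tau\le\nu$. Suppose it is nonempty, and let $\tau'$ be its last round. Then
$$\sum_{\tau\in I_\nu}V_\tau\le\operatorname{avg}_j(S_{j\tau'}+\nu)S_{j\tau'}\le2\nu^2.$$
In every round of $I_\nu$ except the first, $N_{\tau-1}>\nu/2$, and so
$$\theta_{j\tau}\le\frac{d_{j\tau}}{S_{j\tau}+\nu/2}\le\ln\frac{S_{j\tau}+\nu/2}{S_{j,\tau-1}+\nu/2}.$$
Summing, we obtain
$$\sum_{\tau\in I_\nu}\operatorname{avg}_ja_j^2\theta_{j\tau}\le\operatorname{avg}_ja_j^2\big(1+\ln(1+2S_{j\tau'}/\nu)\big)\le3R^2 .$$
In case (i), the last inequality follows from Jensen's inequality and $1+\ln3\le3$. In case (ii), it follows from $S_{j\tau'}\le\sqrt m\,\nu$ and $1+\ln(1+2\sqrt m)\le3\ln(em)$.

Now (B.6) and Cauchy–Schwarz give $\sum_{\tau\in I_\nu}\gamma_\tau\le\sqrt6R\nu$. Summing over $\nu$ gives $\sum_\tau\gamma_\tau\le2\sqrt6RN_T$. Combining this with (B.3) and (B.4),
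$$\Big(\sum_\tau\gamma_\tau\Big)^2\le K\Delta,\qquad K=6144R^2\big(H+(\mu+\lambda)t\big).\tag{B.7}$$

**Step 5: induction over epochs.** Return to the original numbering. We claim that $\varepsilon_{2T-1}\le4K/T^2$ for every completed epoch.

For $T=1$, (B.1) and (B.7) give $\varepsilon_1\le\varepsilon_0-\varepsilon_0^2/K\le K/4$. For $T\ge2$, they give
$$T^2\varepsilon_{2T-1}^2\le K\varepsilon_{T-1}\le16K^2/T^2,$$
where the last step is the claim for $T/2$.

The last completed epoch has $T>t/4$. Hence $\varepsilon_t\le64K/t^2$, and $64\cdot6144<2^{19}$. ∎

## C An Auxiliary Lemma

For orthonormal features and $\lambda=0$, the curvature budget is just $\sum_\tau u_\tau^TMu_\tau\le\operatorname{tr}M$. Refitting makes a similar bound hold for arbitrary unit features.

**Lemma C.1.** *Let $M\succeq0$ and $\lambda\ge0$. Let $U=[u_1,\dots,u_T]$ have unit columns, and let $P$ project onto its range. Define*
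$$h_\tau=\min\{a^T(U^TMU+\lambda I)a:\ a_\tau=1,\ a_i=0\text{ for }i>\tau\}.$$
*Then $\sum_\tau h_\tau\le\operatorname{tr}(PMP)+2\lambda T$.*

*Proof.* Replace $M$ by $PMP$. Each $h_\tau$ is nondecreasing in $\lambda$, so it suffices to treat $\lambda>0$. Let $G=U^TMU+\lambda I$, and let $a^{(\tau)}$ attain $h_\tau$.

Optimality gives $(Ga^{(\tau)})_i=0$ for $i<\tau$, and hence $(Ga^{(\tau)})_\tau=h_\tau$. The vectors $a^{(\tau)}/\sqrt{h_\tau}$ are therefore a $G$-orthonormal basis, and their outer products sum to $G^{-1}$. Also $h_\tau-\lambda=u_\tau^TMUa^{(\tau)}$. Thus
$$\sum_\tau(h_\tau-2\lambda)\le\sum_\tau\frac{(h_\tau-\lambda)^2}{h_\tau}\le\sum_\tau\frac{\|MUa^{(\tau)}\|^2}{h_\tau}=\operatorname{tr}(MUG^{-1}U^TM).$$
The right side is at most $\operatorname{tr}M$, because $M^{1/2}UG^{-1}U^TM^{1/2}\preceq I$. ∎

## D Proof of Theorem 3.2

Write $W^{(t)}=UV^T$, where $U$ holds the $t$ unit features and $V$ the coefficients. Then $\|W^{(t)}\|_*^2\le t\|V\|_F^2$. With $\beta=\lambda/(2t)=\varepsilon/(8C_0rA^2)$, Theorem 3.1 gives
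$$\mathcal L_n(W^{(t)})+\tfrac\beta m\|W^{(t)}\|_*^2\le\Phi_t\le\mathcal L_n(W^*)+\varepsilon/2.$$
It remains to show that
$$\Xi:=\mathbb E\sup_W\big[\mathcal L(W)-\mathcal L_n(W)-\tfrac\beta m\|W\|_*^2\big]\le\varepsilon/2 .$$

Let $\Gamma=\sum_{j,i}\xi_{ji}x_{ji}e_j^T$, with independent uniform signs $\xi_{ji}$. The contraction inequality of Meir and Zhang (2003) says that removing $1$-Lipschitz functions from a Rademacher sum cannot decrease its expected supremum, even when an arbitrary offset is added. Symmetrization and this inequality give
$$\Xi\le\mathbb E\sup_W\Big[\frac2{nm}\langle\Gamma,W\rangle-\frac\beta m\|W\|_*^2\Big]=\frac{\mathbb E\|\Gamma\|^2}{\beta n^2m}.$$

For a sum $\Gamma$ of independent centered $p\times m$ matrices of norm at most one, Tropp (2016, Theorem I) gives
$$\mathbb E\|\Gamma\|^2\le C\ln(p+m)\max\{\|\mathbb E\Gamma\Gamma^T\|,\|\mathbb E\Gamma^T\Gamma\|\}+C\ln^2(p+m).$$
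Here the two norms are at most $nm/\tilde p$ and $n$. Therefore
$$\Xi\le\frac{C\ln^2(p+m)}{\beta n}\Big(\frac1m+\frac1{\tilde p}\Big),$$
which is at most $\varepsilon/2$ for the stated $n$. ∎

## E Proof of Theorem 3.3

Let $W^*$ attain $F_r$. Put $B=4C_0\ln(em)$, $\delta=1/(2B)$ and $\beta=\lambda/(2T)$. We take $T\ge64B^2r+8B\sqrt{r\kappa}$, which ensures
$$\beta=\frac\mu2\Big(\frac1T+\frac\kappa{T^2}\Big)\le\frac\mu{64B^2r}.\tag{E.1}$$
Our potential uses the truncated nuclear norm:
$$\zeta(W)=m^{-1/2}\sum_{i>r}\sigma_i(W),\qquad\Psi(W)=F(W)+\beta\zeta(W)^2 .$$

Consider a cycle that takes $W$ to $W^+$. The matrix $W^+$ differs from a matrix of rank at most $r$ by $UV^T$. So $\zeta(W^+)^2\le\|UV^T\|_*^2/m\le T\|V\|_F^2/m$, and hence $\Psi(W^+)\le\Phi_T$.

Apply Theorem 3.1 to $W'=\delta W+(1-\delta)W^*$. Since $H+(\mu+\lambda)T=2\lambda T$,
$$\Psi(W^+)\le F(W')+B\beta\|P_E^\perp W'\|_*^2/m .$$

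Let $d^2=\|W-W^*\|_F^2/m$. Strong convexity and $\delta\le1/2$ give
$$F(W')\le\delta F(W)+(1-\delta)F_r-\mu\delta d^2/4 .$$
By the Eckart–Young theorem, $\|P_E^\perp W\|_F\le\|W-W^*\|_F$. Thus $\|P_E^\perp W^*\|_*\le\sqrt r\|P_E^\perp W^*\|_F\le2\sqrt{rm}\,d$, and
$$\|P_E^\perp W'\|_*^2/m\le2\delta^2\zeta(W)^2+8rd^2.$$

By (E.1), $8B\beta r\le\mu\delta/4$, so the terms in $d^2$ have a nonpositive sum. Since $2B\delta^2=\delta$, we obtain
$$\Psi(W^+)-F_r\le\delta\big(\Psi(W)-F_r\big).$$
The theorem follows from $F\le\Psi$ and $\Psi(0)=F(0)\ge F_r$. ∎

## F Proof of Theorem 4.1

We use a resisting oracle (Nemirovski and Yudin, 1983). Let $p=m=n=2t$ and $\rho^2=r/(12t)$. For a matrix $0\prec\Sigma\preceq I$, give task $j$ the samples $x_i=\Sigma^{1/2}e_i$ with labels $y_i=2A\rho\,e_i^T\Sigma^{-1/2}e_j$. Dropping an additive constant,
$$f_j(w)=\frac H{2p}\big(w^T\Sigma w-4A\rho\langle w,e_j\rangle\big)+\frac\mu2\|w\|^2.$$
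Run the pursuit with $\Sigma=I$, and let $\mathcal U$ be a $t$-dimensional subspace containing its features.

Let $P$ project onto a uniformly random $r$-dimensional subspace of $\mathcal U^\perp$. For a unit vector $v\in\mathcal U^\perp$, we have $\mathbb E\|Pv\|^2=r/t$ and $\mathbb E\|Pv\|^4\le3r^2/t^2$. Hölder's inequality gives $\mathbb E\|Pv\|\ge\sqrt{r/(3t)}$. Moreover,
$$\operatorname{avg}_j\|P_{\mathcal U}^\perp e_j\|\ge\operatorname{avg}_j\|P_{\mathcal U}^\perp e_j\|^2=\tfrac12.$$
We can therefore fix $P$ with $\operatorname{avg}_j\|Pe_j\|\ge\rho$.

Now take $\Sigma=I-(1-\rho^2)P$. For $w\in\mathcal U$ we have $\Sigma w=w$. By induction, all refits, gradients and features are the same as in the first run. Minimizing over $\mathcal U$ without the ridge term gives
$$F(W^{(t)})\ge-\frac H{2p}\,4A^2\rho^2\operatorname{avg}_j\|P_{\mathcal U}e_j\|^2=-\frac H{2p}\,2A^2\rho^2 .$$

Choose $w_j^*$ along $Pe_j$, of norm at most $A$, with $\operatorname{avg}_j\langle w_j^*,e_j\rangle=A\rho$. Then $W^*$ satisfies Assumption 2.2, and
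$$F(W^*)\le-\frac H{2p}\,3A^2\rho^2+\frac{\mu A^2}2 .$$
Subtracting, and using $HA^2\rho^2/(2p)=rHA^2/(48t^2)$, completes the proof. ∎

## G Proof of Theorem 4.2

Write $w(j)$ for coordinate $j$ of $w$ and $w(-j)$ for the remaining coordinates. Let $\beta^2=rA^2/(44p)$, and define
$$K_j=\{w:w(j)\ge\beta+\|w(-j)\|/\sqrt k\},\qquad f_j^0(w)=\frac H{2p}\operatorname{dist}^2(w,K_j)+\frac\mu2\|w\|^2 .$$
Draw $Z\in\{\pm1\}^{p\times r}$ uniformly, and let $W^*=2\beta ZZ^T/r$. Define $f_j$ like $f_j^0$, with $K_j$ replaced by the closed convex hull of $K_j\cup\{w_j^*\}$. Both families satisfy Assumption 2.1 with $M_j=(H/p)I$.

**The reference predictor is bounded.** Let $z_i$ be the rows of $Z$. Given $z_j$, the variables $\langle z_i,z_j\rangle^2/r$ for $i\ne j$ are independent, with mean $1$ and variance at most $2$. By Chebyshev's inequality and a union bound, their sum is at most $10p$ for every $j$, except with probability $2/81$. On this event $\|w_j^*\|^2\le\beta^2(4+40p/r)\le A^2$. So Assumption 2.2 holds and $F(W^*)\le\mu A^2/2$.

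**The queries do not reveal it.** Run the algorithm on the functions $f_j^0$. This run is independent of $Z$. Let $w$ be a point returned for task $j$, let $\pi$ be its projection onto $K_j$, and put $\nu=\pi-w$. Since $K_j$ is a cone with apex $\beta e_j$,
$$\nu(j)\ge\sqrt k\,\|\nu(-j)\|,\qquad\langle\nu,\pi-\beta e_j\rangle=0 .$$
The point $\pi$ is also the projection onto the enlarged set whenever
$$\langle\nu,w_j^*-\pi\rangle=\beta\nu(j)+\langle\nu(-j),w_j^*(-j)\rangle\ge0 .$$
Given $z_j$, the last inner product is a Rademacher sum with variance at most $4\beta^2\nu(j)^2/(kr)$. By Hoeffding's inequality, the condition fails with probability at most $e^{-kr/8}\le1/(10Q)$.

When the condition holds, $f_j$ and $f_j^0$ have the same value and gradient at $w$. Then $w$ is also the unique minimizer of $f_j+\psi$. With probability at least $0.9$, the two runs therefore coincide, and their common output has the same objective value in both problems.

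**Every narrow output is poor for the functions $f_j^0$.** Let $\mathcal U$ be the column space of the output. Since $\sum_j\|P_{\mathcal U}e_j\|^2\le t=p/(8k)$, at least half of the tasks have $\|P_{\mathcal U}e_j\|^2\le1/(4k)$. For such a task, every $w\in\mathcal U$ satisfies $w(j)\le\|w(-j)\|/\sqrt k$.

The function $\beta+\|w(-j)\|/\sqrt k-w(j)$ is $\sqrt2$-Lipschitz, nonpositive on $K_j$, and at least $\beta$ on $\mathcal U$. Hence $\operatorname{dist}^2(w,K_j)\ge\beta^2/2$ on $\mathcal U$, and the output has value at least
$$\frac{H\beta^2}{8p}=\frac{rHA^2}{352(8kt)^2}.$$

The two events above hold together with probability at least $0.9-2/81>3/4$. So for some fixed $Z$ satisfying the norm bound, the two runs coincide with probability at least $3/4$. ∎
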